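\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bv}[1]{\mathbf{#1}}

\begin{document}
\title{Jacobian- and Hessian-Vector Products \\ Unbiased Estimation and Optimal Bias of Spectral Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine what can be estimated without bias from $t$ adaptive matrix-vector products. We show that a function of an $n \times n$ matrix can be estimated with arbitrarily small bias exactly when it is annihilated by all minors of order $t+1$ of the matrix of partial derivatives. For symmetric matrices the order is $2t+1$. In particular, the log-determinant has no unbiased estimator that uses fewer than $n$ products, or $n/2$ in the symmetric case, however large its variance is allowed to be. Also, we show that for every continuous $f$ and $t \ln n = o(n)$ the least bias for $\tr f(A)$ over symmetric $A$ is $(1-o(1))\,n$ times the error of best approximation of $f$ by polynomials of degree $2t$, with a similar result for Jacobians. Finally, we obtain the optimal tail exponent for estimators that use a random number of products.
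\end{abstract}

\section{Introduction}

Randomized estimation of the trace of a matrix that is known only through its products with vectors goes back to the 1980s \cite{Girard1989,Hutchinson1989}. In the 1990s it was extended to functions of matrices \cite{Bai1996}, and it was shown that a product with the Hessian of a neural network costs about as much as a gradient \cite{Pearlmutter1994}.

Today these estimators run inside training loops. Residual flows need the log-determinant of a Jacobian \cite{Behrmann2019,Chen2019}, and Gaussian processes need that of a kernel matrix \cite{Potapczynski2021,Ubaru2017}. Second order methods, influence functions and hypergradients need an inverse Hessian applied to a vector \cite{Agarwal2017,Koh2017,Lorraine2020}. In such applications the variance of an estimate is reduced by averaging over samples and steps, but its bias is not.

A \textit{spectral sum} of a matrix $W \in \R^{n \times n}$ with eigenvalues $\lambda_{i}$ is
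\begin{equation}
\tr f(W) = \sum_{i=1}^{n} f(\lambda_{i})
\end{equation}
The standard estimator replaces $f$ by a polynomial $p$, draws a vector $\bv{z}$ of independent random signs and returns
\begin{equation}
\bv{z}^{T} p(W) \bv{z}
\label{hutchinson}
\end{equation}
Its mean is $\tr p(W)$, so it is biased when $f$ is the logarithm or the inverse. Removing this bias was listed as a remaining challenge for invertible residual networks in \cite{Behrmann2019}. The known remedy, called \textit{Russian roulette}, makes the degree of $p$ random and reweights its terms \cite{Beatson2019,Chen2019,Filippone2015,Han2018,Potapczynski2021}. The number of products then has no fixed bound.

This leaves the following problem. Can the bias be removed with a bounded number of products? If it cannot, what is the least bias for a given budget, and can an adaptive nonlinear method do better than \eqref{hutchinson}?

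We know of two kinds of related results. The first kind proves optimality inside a fixed family, such as linear non-adaptive trace estimators \cite{Wimmer2014} or random truncations of a series \cite{Beatson2019,Han2018}. The second kind gives lower bounds for arbitrary deterministic \cite{Nemirovsky1992} or randomized \cite{Braverman2020,Chewi2024,Derezinski2026,Meyer2021} algorithms, see also \cite{Montanaro2024} for a model with entry queries. The closest work is \cite{Chewi2024}. It reduces adaptive algorithms to block Krylov methods when $n>t^{2}$ and compares two spectra with matching moments, which gives a bound for the trace of the inverse.

Results of the second kind concern the error of a single run, which can be large for an estimator with no bias at all. Two random matrices that are only nearly indistinguishable do not bound the bias either, because an estimator can put very large values on the rare events that separate them. We need a constraint that holds exactly and survives averaging.

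We find it in the matrix form of backward propagation given by Naumov \cite{Naumov2017}. If a recurrent network applies a weight matrix at $t$ time steps, then its weight gradient has the form
\begin{equation}
\sum_{s=1}^{t} \bv{v}^{(s)} \bv{z}^{(s)^{T}} \phantom{111} \text{(rank at most $t$)}
\label{rank_t}
\end{equation}
An algorithm that makes $t$ products with $W$ is such a network, with an arbitrary cell. Averaging over $r$ samples raises the rank to $rt$, so \eqref{rank_t} alone says nothing about a mean. However, for $t=1$ the weight Hessian in \cite{Naumov2017} has the form $C \otimes \bv{z}\bv{z}^{T}$. Hence the output $F$ satisfies
\begin{equation}
\frac{\partial^{2} F}{\partial w_{ij} \partial w_{gh}} - \frac{\partial^{2} F}{\partial w_{ih} \partial w_{gj}} = c_{ig}z_{j}z_{h} - c_{ig}z_{h}z_{j} = 0
\label{john}
\end{equation}
and this equation is linear in $F$. We will extend it to every $t$, with no smoothness assumption, by imposing the rank bound \eqref{rank_t} on frequencies instead of gradients.

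Several of our tools come from elsewhere. Equation \eqref{john} is John's equation from integral geometry \cite{John1938}, with matrix versions in \cite{Gonzalez2006}. The non-adaptive part of Theorems \ref{thm_char} and \ref{thm_char_sym} follows the duality argument for ridge functions in \cite{Lin1993}. Rank in the Fourier domain underlies the quantum lower bounds over finite fields in \cite{Childs2021}, and we recall that a real version has recently been used in quantum convex optimization. We claim no novelty for that viewpoint. Building hard distributions from the dual of a polynomial approximation problem is standard \cite{Bogdanov2016,Chewi2024}, and divided differences appear in the study of unitary orbits in \cite{Olshanski2013}.

\section{Contributions}

Let $\beta_{t}$ denote the least worst-case bias over all adaptive randomized estimators that make $t$ products. We put no restriction on their running time or variance.

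First, we show that $\beta_{t}$ vanishes for a function $F$ exactly when
\begin{equation}
\det \left[ \frac{\partial}{\partial w_{ij}} \right]_{i \in I, j \in J} F = 0 \phantom{111} \text{for all } |I|=|J|=t+1
\label{minors}
\end{equation}
For symmetric matrices the same holds with minors of order $2t+1$. It follows that the only spectral sums with $\beta_{t}=0$ are polynomials of degree at most $t$ when $t<n$, and of degree at most $2t$ in the symmetric case when $2t<n$. Both thresholds on $n$ are exact.

Then, we find the least bias. Throughout the paper $n \ge 2$, $t \ge 1$ and
\begin{equation}
\nu(n,t) = \max \left\{ 2 \left\lfloor \frac{n}{4t+2} \right\rfloor , \; n - 13\sqrt{t n \ln n} \right\}
\label{def_nu}
\end{equation}
For symmetric matrices with eigenvalues in $[a,b]$ and every continuous $f$ we prove
\begin{equation}
\nu(n,t) \, E_{2t}(f) \le \beta_{t} \le n \, E_{2t}(f)
\label{main}
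\end{equation}
where $E_{2t}(f)$ is the error of best uniform approximation on $[a,b]$ by polynomials of degree at most $2t$. For Jacobians of bounded norm the same holds with trigonometric approximation of degree $t$. Therefore, \eqref{hutchinson} with the best polynomial is optimal, including the leading constant, whenever $t \ln n = o(n)$. This range is the largest possible up to the logarithm. The main new step is an exact identity between the means of an estimator on spectra that differ in one eigenvalue.

Finally, we obtain the least bias of an inverse-Hessian-vector product, the exact number of products needed to estimate a spectral sum with constant probability in high dimension, and the optimal tail exponent for Russian roulette.

\section{Jacobian-Vector Products (JVP)}

In this section $W \in \R^{n \times n}$ is a general matrix, such as the Jacobian of a residual block. Forward and backward propagation give its products with vectors from the two sides.

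\subsection{Forward and Backward Products}

A \textit{$t$-product estimator} draws a random seed $\omega$ and for $s=1,...,t$ receives
\begin{equation}
\bv{y}^{(s)} = W \bv{z}^{(s)} \phantom{11} \text{ or } \phantom{11} \bv{y}^{(s)} = W^{T} \bv{z}^{(s)}
\label{model}
\end{equation}
The side and the vector $\bv{z}^{(s)} \in \R^{n}$ may depend on $\omega$ and on the earlier answers. The output $\hat{F}$ is a real function of $\omega$ and all the answers. All of these maps are jointly measurable.

An estimator is \textit{admissible} on a compact set $K$ if $\sup_{W \in K} \E |\hat{F}| < \infty$. The value of this supremum plays no role in our bounds. For a continuous function $F$ we let
\begin{equation}
\beta_{t}(F;K) = \inf_{\hat{F}} \, \sup_{W \in K} \left| \E \hat{F} - F(W) \right|
\label{def_beta}
\end{equation}
where the infimum is over admissible $t$-product estimators.

Let $\langle \Theta, W \rangle = \tr(\Theta^{T}W)$. We call a finite signed measure $\sigma$ on matrices \textit{$t$-null} if
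\begin{equation}
\int e^{\ii \langle \Theta, W \rangle} \, d\sigma(W) = 0 \phantom{111} \text{for all real $\Theta$ with } \rank \Theta \le t
\label{def_null}
\end{equation}
This property is preserved by scaling $W$, by appending a fixed diagonal block to $W$, by the map $W \to QWQ^{T}$ with orthogonal $Q$, and by averaging over $Q$. Indeed, the corresponding operations on $\Theta$ do not increase its rank.

\begin{Lemma}
\label{lem_null}
Let the estimator be defined in \eqref{model} and be admissible on $K$, and let $\sigma$ be a $t$-null measure on $K$. Then,
\begin{equation}
\int \E \hat{F} \, d\sigma(W) = 0
\end{equation}
\end{Lemma}

\begin{proof}
Let us fix the seed, so that $Y_{s} = (\bv{y}^{(1)},...,\bv{y}^{(s)})$ is a Borel function of $W$. We will show by induction on $s=0,...,t$ that
\begin{equation}
\int h(Y_{s}) \, e^{\ii \langle \Theta, W \rangle} \, d\sigma(W) = 0
\label{induction}
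\end{equation}
for every bounded complex Borel function $h$ and every $\Theta$ of rank at most $t-s$. For $s=0$ this is \eqref{def_null}.

Suppose that it holds for some $s<t$. Fix $\Theta$ of rank at most $t-s-1$ and $\bv{v} \in \R^{n}$. As in \eqref{rank_t}, one more product contributes one matrix of rank at most $1$, namely
\begin{equation}
\bv{v}^{T} \bv{y}^{(s+1)} = \langle R(Y_{s}), W \rangle \phantom{11} \text{ with } \phantom{11} R = \bv{v}\bv{z}^{(s+1)^{T}} \text{ or } R = \bv{z}^{(s+1)}\bv{v}^{T}
\end{equation}
The Borel map $R$ is a pointwise limit of Borel maps $R_{j}$ that take finitely many values, all of rank at most $1$. Applying \eqref{induction} on each level set of $R_{j}$ and adding the results, we obtain
\begin{equation}
\int h(Y_{s}) \, e^{\ii \langle R_{j}(Y_{s}) + \Theta, W \rangle} \, d\sigma(W) = 0
\end{equation}
By dominated convergence the same is true with $R$ in place of $R_{j}$. Letting $h$ range over complex exponentials, we see that the image of the complex measure $e^{\ii \langle \Theta, W \rangle} d\sigma$ under $Y_{s+1}$ has zero Fourier transform. Therefore, this image is zero, which is \eqref{induction} for $s+1$.

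Finally, take $s=t$ and $\Theta=0$. By admissibility the output is $|\sigma|$-integrable for almost every seed. Its truncations integrate to zero, and hence so does the output. Fubini's theorem completes the proof.
\end{proof}

\subsection{Unbiased Estimation}

We will use two classical results. The first is the second fundamental theorem of invariant theory. It states that a polynomial vanishing on all complex matrices of rank at most $r$ lies in the ideal generated by the minors of order $r+1$, and that the same is true within symmetric matrices, see Section 12.2 in \cite{Goodman2009}.

The second is Malgrange's approximation theorem. It states that on an open convex set every smooth solution of a homogeneous linear system of partial differential equations with constant coefficients is a locally uniform limit of finite sums of solutions of the form polynomial times exponential, see Section 7.6 in \cite{Hormander1990}.

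\begin{Theorem}
\label{thm_char}
Let $F$ be continuous on an open convex set $\Omega \subset \R^{n \times n}$, and let the bias be defined in \eqref{def_beta}. Then, $\beta_{t}(F;K)=0$ for every compact $K \subset \Omega$ if and only if \eqref{minors} holds on $\Omega$ in the sense of distributions. A polynomial that satisfies \eqref{minors} has an exactly unbiased estimator with $t$ non-adaptive forward products.
\end{Theorem}

\begin{proof}
Let $P$ be a minor of order $t+1$ and let $\varphi$ be smooth with compact support $K \subset \Omega$. The measure $d\sigma = (P(\partial)\varphi) \, dW$ has Fourier transform $P(-\ii\Theta)\hat{\varphi}(\Theta)$, so it is $t$-null. Lemma \ref{lem_null} gives
\begin{equation}
\left| \int F \, P(\partial)\varphi \, dW \right| \le \beta_{t}(F;K) \int |P(\partial)\varphi| \, dW
\end{equation}
which proves that \eqref{minors} is necessary.

For the converse, first let $F$ be a homogeneous polynomial solution of degree $j$. The pairing $(P,F) \to P(\partial)F$ is an inner product on homogeneous polynomials of degree $j$, and
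\begin{equation}
P(\partial) \langle \Theta, W \rangle^{j} = j! \, P(\Theta)
\end{equation}
Suppose that $P$ is orthogonal to $\langle VZ^{T}, W \rangle^{j}$ for all $V,Z \in \R^{n \times t}$. Then $P(VZ^{T})=0$ for all real, and hence all complex, $V$ and $Z$. Thus $P$ lies in the ideal generated by the minors of order $t+1$, and $P(\partial)F=0$. It follows that $F$ lies in the span of these powers.

The homogeneous parts of a polynomial solution are again solutions. Therefore, every polynomial solution is a finite sum
\begin{equation}
F(W) = \sum_{l=1}^{r} c_{l} \left( \tr (V_{l}^{T} W Z_{l}) \right)^{j_{l}}
\end{equation}
An unbiased estimator draws $l$ uniformly, computes $WZ_{l}$ and returns $r$ times the $l$-th term.

Finally, let $F$ be a continuous solution. Mollification gives smooth solutions on an open convex neighborhood of $K$ that converge to $F$ uniformly on $K$. By Malgrange's theorem these are uniform limits on $K$ of entire solutions. The Taylor polynomials of an entire solution are solutions, and so are their real parts. Hence $F$ is a uniform limit on $K$ of real polynomial solutions, and $\beta_{t}(F;K)=0$.
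\end{proof}

Notice that a data sample can serve as the seed. Therefore, if a network uses $W$ only through $t$ products per sample, then its training loss satisfies \eqref{minors} whatever the size of the data set.

For the rest of this section $f$ is a power series with real coefficients and radius of convergence larger than $\rho>0$, and
\begin{equation}
K_{\rho} = \{ W \in \R^{n \times n} : ||W||_{2} \le \rho \}
\label{def_ball}
\end{equation}

\begin{Corollary}
\label{cor_poly}
Let $t<n$. Then, $\beta_{t}(\tr f;K_{\rho})=0$ if and only if $f$ is a polynomial of degree at most $t$.
\end{Corollary}

\begin{proof}
For such a polynomial \eqref{hutchinson} is unbiased. Conversely, let $r=t+1$ and let $P$ be the leading principal minor of order $r$. For a permutation $\pi$ of $1,...,r$, the coefficient of $\prod_{i} x_{i\pi(i)}$ in $\tr X^{r}$ is $r$ if $\pi$ is a single cycle and zero otherwise. There are $(r-1)!$ such cycles, all of sign $(-1)^{r-1}$, so that
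\begin{equation}
P(\partial) \tr X^{r} = (-1)^{r-1} r!
\label{cycles}
\end{equation}
For real $|x|<\rho$ the term of degree $r$ in $\tr f(xI+X)$ is $f^{(r)}(x) \tr X^{r}/r!$. Therefore, \eqref{minors} at $W=xI$ gives $f^{(r)}(x)=0$.
\end{proof}

The condition $t<n$ cannot be relaxed, because $n$ products reveal $W$.

\subsection{Bias and Spectral Sums}

To find the size of the bias we need explicit $t$-null measures. Let us identify $\C^{k}$ with $\R^{2k}$. A complex matrix $X$ then becomes a real matrix $X_{\R}$ of twice the order. It has the same spectral norm, its eigenvalues are those of $X$ and their conjugates, and
\begin{equation}
\bv{v}^{T} X_{\R} \bv{z} = \re \left( \bv{v}^{*} X \bv{z} \right)
\label{realify}
\end{equation}

From now on $k=2t+1$. Given distinct nodes $x_{0},...,x_{k} \in \C$, let $\mu_{j}$ be the law of
\begin{equation}
\left( Q \diag(x_{i} : i \ne j) \, Q^{*} \right)_{\R}
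\label{def_mu}
\end{equation}
where $Q$ is Haar distributed on the unitary group $U(k)$. Thus $\mu_{j}$ leaves out the $j$-th node.

Let $\Delta$ and $\Delta_{j}$ be the Vandermonde determinants of all nodes and of all nodes except $x_{j}$, respectively, and let $\Pi_{j} = \prod_{i \ne j}(x_{j}-x_{i})$. Since $\Delta = (-1)^{k-j}\Pi_{j}\Delta_{j}$, expansion along the first row shows that for any functions $\psi_{0},...,\psi_{k}$
\begin{equation}
\sum_{j=0}^{k} \frac{\psi_{0}(x_{j})}{\Pi_{j}} \cdot \frac{\det [\psi_{l}(x_{i})]_{l \ge 1, \, i \ne j}}{\Delta_{j}} = (-1)^{k} \, \frac{\det [\psi_{l}(x_{i})]_{l,i=0}^{k}}{\Delta}
\label{laplace}
\end{equation}
In particular, the sum is zero when $\psi_{0}$ is one of $\psi_{1},...,\psi_{k}$. We will also use the divided difference identity
\begin{equation}
\sum_{j=0}^{k} \frac{x_{j}^{l}}{\Pi_{j}} = 0 \phantom{111} \text{for } l=0,...,2t
\label{divided}
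\end{equation}

\begin{Lemma}
\label{lem_unitary}
Let the nodes lie on the unit circle, let $\mu_{j}$ be defined in \eqref{def_mu}, and let $w_{j}$ be proportional to $x_{j}^{t}/\Pi_{j}$ and real. Then, the measure $\sum_{j} w_{j}\mu_{j}$ is $t$-null.
\end{Lemma}

\begin{proof}
Let $\Theta$ have rank at most $t$. By \eqref{realify} there are vectors $\bv{v}^{(s)},\bv{z}^{(s)} \in \C^{k}$ such that for $U \in U(k)$
\begin{equation}
\phi(U) = e^{\ii \langle \Theta, U_{\R} \rangle} = \exp \left( \ii \sum_{s=1}^{t} \re \left( \bv{v}^{(s)^{*}} U \bv{z}^{(s)} \right) \right)
\end{equation}
Choose a complex subspace of dimension $t$ that contains all $\bv{z}^{(s)}$. The subgroup $H$ that fixes it pointwise is conjugate to $U(t+1)$, and $\phi(UV)=\phi(U)$ for $V \in H$.

Let $\tilde{\phi}(U)$ be the average of $\phi(QUQ^{*})$ over $Q$. The irreducible characters $\chi_{\lambda}$ of $U(k)$ are indexed by integers $\lambda_{1} \ge ... \ge \lambda_{k}$, and $\phi$ and $\tilde{\phi}$ have the same inner product with each of them. Averaging over $H$ shows that this inner product is zero unless the representation $\lambda$ has a nonzero vector fixed by $H$.

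The branching rule states that $\lambda'$ occurs in the restriction of $\lambda$ to $U(k-1)$ only if $\lambda_{i} \ge \lambda'_{i} \ge \lambda_{i+1}$ for all $i$, see Section 8.1 in \cite{Goodman2009}. Applying it $t$ times, we see that a fixed vector requires $\lambda_{i} \ge 0 \ge \lambda_{i+t}$ for $i=1,...,t+1$. The cases $i=1$ and $i=t+1$ give $\lambda_{t+1}=0$. By the Peter--Weyl theorem, the continuous class function $\tilde{\phi}$ is a uniform limit of combinations of characters with $\lambda_{t+1}=0$.

By Weyl's character formula, the value of $\chi_{\lambda}$ at $\diag(x_{i} : i \ne j)$ is
\begin{equation}
\pm \det [\psi_{l}(x_{i})]_{l \ge 1, \, i \ne j} \, / \, \Delta_{j} \phantom{11} \text{ with } \phantom{11} \psi_{l}(x) = x^{\lambda_{l}+k-l}
\end{equation}
where the sign depends only on $k$. If $\lambda_{t+1}=0$, then $\psi_{t+1}(x)=x^{t}$. Therefore, \eqref{laplace} with $\psi_{0}(x)=x^{t}$ shows that the sum of these values with weights $w_{j}$ is zero. The same then holds for $\tilde{\phi}$, which is \eqref{def_null}.
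\end{proof}

Lemma \ref{lem_unitary} lets us exchange one eigenvalue without changing the mean of any estimator. The next lemma repeats this exchange until almost all eigenvalues have been replaced. Its vectors are indexed by $j=0,...,k$ and will count the multiplicities of the nodes, while $\bv{e}_{j}$ denotes a coordinate vector.

\begin{Lemma}
\label{lem_transport}
Let $N=\lfloor n/2 \rfloor$, $\sum_{j} w_{j}=0$ and $\sum_{j}|w_{j}|=2$. Let $h$ be a real function with $|h| \le B$ on nonnegative integer vectors with sum $N$. Suppose that for some $\gamma \ge 0$
\begin{equation}
\sum_{j=0}^{k} w_{j} \, h(\bv{c}-\bv{e}_{j}) = 4\gamma
\label{exchange}
\end{equation}
for every positive integer vector $\bv{c}$ with sum $N+1$. Then, $B \ge \nu(n,t) \, \gamma$, where $\nu$ is defined in \eqref{def_nu}.
\end{Lemma}

\begin{proof}
Extend $h$ by zero to vectors with a negative entry. The positive and negative parts $\bv{w}^{+}$ and $\bv{w}^{-}$ of the weights are probability vectors with disjoint supports. Let $J_{1},...,J_{M}$ and $J'_{1},...,J'_{M}$ be independent indices with laws $\bv{w}^{+}$ and $\bv{w}^{-}$, respectively. For an integer vector $\bv{d}$ with sum $N+M$, to be chosen together with $M$, let
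\begin{eqnarray}
\bv{m}_{s} &=& \bv{d} - \sum_{i \le s} \bv{e}_{J_{i}} - \sum_{i > s} \bv{e}_{J'_{i}} \phantom{111} \text{for } s=0,...,M \\
\bv{c}_{s} &=& \bv{d} - \sum_{i < s} \bv{e}_{J_{i}} - \sum_{i > s} \bv{e}_{J'_{i}} \phantom{111} \text{for } s=1,...,M
\end{eqnarray}
Then $\bv{m}_{s} = \bv{c}_{s}-\bv{e}_{J_{s}}$ and $\bv{m}_{s-1} = \bv{c}_{s}-\bv{e}_{J'_{s}}$, while $\bv{c}_{s}$ is independent of $J_{s}$ and $J'_{s}$. Given $\bv{c}_{s}$, the mean of $h(\bv{m}_{s})-h(\bv{m}_{s-1})$ is therefore the left side of \eqref{exchange}. It equals $4\gamma$ if $\bv{c}_{s}$ is positive, and it is always at most $2B$ in absolute value.

Let $\delta$ be the maximum over $s$ of the probability that $\bv{c}_{s}$ is not positive. Summing over $s$ we obtain
\begin{equation}
\left| \E h(\bv{m}_{M}) - \E h(\bv{m}_{0}) - 4M\gamma \right| \le M\delta \, (4\gamma+2B)
\label{telescope}
\end{equation}
and, since $|h| \le B$,
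\begin{equation}
B \ge 2M\gamma \, \frac{1-\delta}{1+M\delta} \ge \left( 2M - 2M(M+1)\delta \right) \gamma
\label{bound_B}
\end{equation}

For the first term in \eqref{def_nu} take $M=\lfloor n/(4t+2) \rfloor$, which we may assume to be positive. Since $(k+1)M \le N+M$, we can choose all $d_{j} \ge M$. Then $\delta=0$ and $B \ge 2M\gamma$.

For the second term let $S=\sqrt{tn\ln n}$ and $L=3\ln n$. We may assume that $n>13S$, which implies $13\,t\ln n<S$, $\ln n>4$ and $S>4$. Take $M=N-\lceil 6S \rceil$, so that
\begin{equation}
2M-1 \ge n-12S-4 \ge n-13S > 0
\label{size_M}
\end{equation}
Choose integers
\begin{equation}
d_{j} \ge M|w_{j}| + \sqrt{2M|w_{j}|L} + L
\label{choice_d}
\end{equation}
with sum $N+M$. This is possible because, by the Cauchy--Schwarz inequality and $k+1 \le 4t$, the right sides rounded up add to at most
\begin{equation}
2M + \sqrt{8tnL} + 4t(L+1) \le 2M + 5S + S \le N+M
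\end{equation}
The number of times that $j$ occurs among all $2M$ indices is binomial with mean $M|w_{j}|$. By Bernstein's inequality\footnote{A binomial variable with mean $\mu$ is at least $\mu+u$ with probability at most $\exp(-u^{2}/(2\mu+2u/3))$.} it reaches $d_{j}$ with probability at most $e^{-L}=n^{-3}$. Hence $\delta \le (k+1)n^{-3} \le n^{-2}$ and $2M(M+1)\delta \le 1$. The claim now follows from \eqref{bound_B} and \eqref{size_M}.
\end{proof}

\begin{Theorem}
\label{thm_bias}
Let the bias be defined in \eqref{def_beta} and the set $K_{\rho}$ in \eqref{def_ball}. Let $E^{\circ}_{t}$ be the error of best uniform approximation of $u(\theta)=\re f(\rho e^{\ii\theta})$ by real trigonometric polynomials of degree at most $t$. Then,
\begin{equation}
\nu(n,t) \, E^{\circ}_{t} \le \beta_{t}(\tr f;K_{\rho}) \le n \, E^{\circ}_{t}
\end{equation}
\end{Theorem}

\begin{proof}
Since $u$ is even, its best approximation can be written as $\re p(\rho e^{\ii\theta})$ for a real polynomial $p$ of degree at most $t$. The estimator \eqref{hutchinson} takes $t$ products and has bias $\sum_{i} \re (p-f)(\lambda_{i})$. The function $\re(p-f)$ is harmonic and $|\lambda_{i}| \le \rho$, so the maximum principle gives the upper bound.

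For the lower bound we may assume that $E^{\circ}_{t}>0$. By the alternation theorem \cite{Achieser1956}, the error of the best approximation takes the values $\pm E^{\circ}_{t}$ alternately at $2t+2$ points $0 \le \theta_{0} < ... < \theta_{k} < 2\pi$. Let $x_{j}=e^{\ii\theta_{j}}$. Up to a factor that does not depend on $j$,
\begin{equation}
\frac{x_{j}^{t}}{\Pi_{j}} \phantom{11} \text{ equals } \phantom{11} \prod_{i \ne j} \frac{1}{\sin \left( (\theta_{j}-\theta_{i})/2 \right)}
\end{equation}
These numbers are real and alternate in sign. By \eqref{divided} they annihilate trigonometric polynomials of degree at most $t$. We can therefore scale them to weights with
\begin{equation}
\sum_{j} w_{j} = 0, \phantom{111} \sum_{j} |w_{j}| = 2, \phantom{111} \sum_{j} w_{j} u(\theta_{j}) = 2E^{\circ}_{t}
\label{weights}
\end{equation}

For a nonnegative integer vector $\bv{m}$ with sum $N$, let $D(\bv{m})$ be the diagonal matrix that contains each $x_{j}$ exactly $m_{j}$ times. Let
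\begin{equation}
W(\bv{m}) = \rho \left( Q D(\bv{m}) Q^{*} \right)_{\R}
\label{ensemble}
\end{equation}
with $Q$ Haar distributed on $U(N)$ and with a zero row and column appended if $n$ is odd. Then $W(\bv{m}) \in K_{\rho}$, and $\tr f(W(\bv{m}))$ equals $2\sum_{j} m_{j}u(\theta_{j})$ plus a constant.

Fix an admissible estimator with worst-case bias $B$, and let $h(\bv{m})$ be the mean of $\hat{F}-\tr f$ at $W(\bv{m})$, so that $|h| \le B$. If $\bv{c}$ is positive, then $D(\bv{c}-\bv{e}_{j})$ consists, up to order, of the block $\diag(x_{i} : i \ne j)$ and a block that does not depend on $j$. By invariance of the Haar measure we may conjugate the first block by an independent Haar matrix. Lemma \ref{lem_unitary} and the properties listed after \eqref{def_null} then show that the laws of $W(\bv{c}-\bv{e}_{j})$, added with weights $w_{j}$, form a $t$-null measure.

By Lemma \ref{lem_null} the contribution of $\hat{F}$ cancels, and \eqref{weights} gives
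\begin{equation}
\sum_{j} w_{j} \, h(\bv{c}-\bv{e}_{j}) = 2 \sum_{j} w_{j} u(\theta_{j}) = 4E^{\circ}_{t}
\end{equation}
Finally, Lemma \ref{lem_transport} gives $B \ge \nu(n,t)E^{\circ}_{t}$.
\end{proof}

\begin{Corollary}
\label{cor_flow}
Let $F(W)=\ln\det(I+W)$ and $\rho<1$, as in a residual flow. Then, $\beta_{t}(F;K_{\rho})>0$ for all $t<n$, and
\begin{equation}
\nu(n,t) \, \frac{\rho^{t+1}}{2(t+1)} \le \beta_{t}(F;K_{\rho}) \le n \, \frac{\rho^{t+1}}{(t+1)(1-\rho)}
\end{equation}
\end{Corollary}

\begin{proof}
Positivity follows from Corollary \ref{cor_poly}. Here $u(\theta)=\sum_{j \ge 1}(-1)^{j+1}\rho^{j}\cos(j\theta)/j$. Truncating this series bounds $E^{\circ}_{t}$ from above. The error of any approximation of degree $t$ has the same cosine coefficient of order $t+1$ as $u$. Such a coefficient is at most twice the uniform norm, which bounds $E^{\circ}_{t}$ from below.
\end{proof}

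\section{Hessian-Vector Products (HVP)}

In this section the matrix is symmetric, such as a Hessian or a kernel matrix, and we denote it by $A$. For $a<b$ let $f$ be continuous on $[a,b]$ and
\begin{equation}
K_{a,b} = \{ A=A^{T} \in \R^{n \times n} : a \le \lambda_{i}(A) \le b \text{ for all } i \}
\label{def_interval}
\end{equation}

\subsection{Symmetric Products}

The two products in \eqref{model} now coincide, and each of them is worth two degrees. Indeed, let $p(x)=\sum_{j=0}^{2t}p_{j}x^{j}$ and let $\bv{z}$ be a vector of random signs. From $A\bv{z},...,A^{t}\bv{z}$ we can form
\begin{equation}
\hat{P} = \sum_{j=0}^{2t} p_{j} \left( A^{\lfloor j/2 \rfloor}\bv{z} \right) \left( A^{\lceil j/2 \rceil}\bv{z} \right)^{T} \phantom{1} \text{ with } \phantom{1} \E\hat{P} = p(A), \phantom{1} \tr\hat{P} = \bv{z}^{T}p(A)\bv{z}
\label{doubling}
\end{equation}
Lemma \ref{lem_null} applies without change. The same doubling appears in \eqref{def_null}, because $\langle \Theta, A \rangle$ depends only on $\Theta+\Theta^{T}$, which has rank at most $2t$.

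\subsection{Unbiased Estimation (Symmetric Case)}

Let $\partial$ be the symmetric matrix of operators with $\partial/\partial a_{ii}$ on the diagonal and $\frac{1}{2}\partial/\partial a_{ij}$ off the diagonal. Then $P(\partial)e^{\langle \Theta, A \rangle} = P(\Theta)e^{\langle \Theta, A \rangle}$ for every polynomial $P$ and symmetric $\Theta$.

\begin{Theorem}
\label{thm_char_sym}
Let $F$ be continuous on an open convex subset $\Omega$ of the symmetric matrices. Then, $\beta_{t}(F;K)=0$ for every compact $K \subset \Omega$ if and only if all minors of order $2t+1$ of $\partial$ annihilate $F$ in the sense of distributions. A polynomial with this property has an exactly unbiased estimator with $t$ non-adaptive products.
\end{Theorem}

\begin{proof}
The proof of Theorem \ref{thm_char} uses two facts about the minors. The first is that they vanish at the relevant frequencies. This holds here because $\Theta+\Theta^{T}$ has rank at most $2t$.

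The second is that they generate every polynomial that vanishes at these frequencies. Suppose that $P(VZ^{T}+ZV^{T})=0$ for all real, and hence all complex, $n \times t$ matrices $V$ and $Z$. Taking $V=X+\ii Y$ and $Z=(X-\ii Y)/2$, we obtain $P(XX^{T}+YY^{T})=0$ for all complex $X$ and $Y$. Every complex symmetric matrix of rank at most $2t$ has this form. Therefore, $P$ lies in the ideal generated by the minors of order $2t+1$. The rest of the proof is unchanged.
\end{proof}

\begin{Corollary}
\label{cor_poly_sym}
If $2t<n$, then $\beta_{t}(\tr f;K_{a,b})=0$ if and only if $f$ is a polynomial of degree at most $2t$. If $2t \ge n$, then $\beta_{t}(F;K_{a,b})=0$ for every continuous $F$.
\end{Corollary}

\begin{proof}
If $2t \ge n$ there are no equations. Every polynomial then has an unbiased estimator, and the Weierstrass theorem applies.

Let $k=2t+1 \le n$. Polynomials of degree at most $2t$ are covered by \eqref{doubling}. Conversely, suppose that $\tr f$ solves the equations. They are invariant under the shifts $A \to A+xI$, so we may mollify $f$ on a slightly smaller interval. It is enough to treat this case, because a uniform limit of polynomials of degree at most $2t$ is again such a polynomial. Then $\tr f(A)$ is smooth, as is seen by writing $f$ as a Fourier integral, and its Taylor term of degree $k$ at $xI$ in the direction $Y$ is $f^{(k)}(x)\tr Y^{k}/k!$.

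Let us substitute $Y=(X+X^{T})/2$, so that the entries of $\partial$ become $\partial/\partial x_{ij}$, and expand $\tr Y^{k}$ into $2^{k}$ words. A word that contains both $X$ and $X^{T}$ contains $XX^{T}$ up to a cyclic shift. Each of its monomials then has two factors from the same column of $X$ and is annihilated by the leading minor of order $k$. The two remaining words are given by \eqref{cycles}. Hence $2^{1-k}f^{(k)}(x)=0$.
\end{proof}

Notice that for $2t \ge n$ the infimum in \eqref{def_beta} is attained for all polynomials, such as $\det A$. We do not claim that it is attained for other functions when $t<n$.

\subsection{Bias and Spectral Sums (Symmetric Case)}

\begin{Lemma}
\label{lem_hermitian}
Let the nodes be real, let $\mu_{j}$ be defined in \eqref{def_mu}, and let $w_{j}$ be a real multiple of $1/\Pi_{j}$. Then, the measure $\sum_{j} w_{j}\mu_{j}$ is supported on symmetric matrices and is $t$-null.
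\end{Lemma}

\begin{proof}
If $X$ is Hermitian, then $X_{\R}$ is symmetric. For $\Theta$ of rank at most $t$, \eqref{realify} gives $\langle \Theta, X_{\R} \rangle = \tr(HX)$ with
\begin{equation}
H = \frac{1}{2} \sum_{s=1}^{t} \left( \bv{z}^{(s)}\bv{v}^{(s)^{*}} + \bv{v}^{(s)}\bv{z}^{(s)^{*}} \right)
\end{equation}
This Hermitian matrix has rank at most $2t<k$, so it is singular. By continuity it is enough to treat singular Hermitian $H$ with distinct eigenvalues $\eta_{1}=0,\eta_{2},...,\eta_{k}$.

For such $H$ the Harish-Chandra--Itzykson--Zuber formula \cite{HarishChandra1957,Itzykson1980} states that
\begin{equation}
\E \exp \left( \ii \tr \left( H Q \diag(x_{i} : i \ne j) \, Q^{*} \right) \right) = c(H) \, \frac{\det [e^{\ii \eta_{l}x_{i}}]_{l \ge 1, \, i \ne j}}{\Delta_{j}}
\end{equation}
where $c(H)$ does not depend on the nodes. The first row of the determinant consists of ones. Therefore, \eqref{laplace} with $\psi_{0}=1$ shows that the sum with weights $w_{j}$ is zero.
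\end{proof}

\begin{Theorem}
\label{thm_bias_sym}
Let the bias be defined in \eqref{def_beta} and the set $K_{a,b}$ in \eqref{def_interval}. Then, for every continuous $f$,
\begin{equation}
\nu(n,t) \, E_{2t}(f) \le \beta_{t}(\tr f;K_{a,b}) \le n \, E_{2t}(f)
\end{equation}
\end{Theorem}

\begin{proof}
The upper bound is attained by $\tr\hat{P}$ in \eqref{doubling}, with $p$ the best approximation of $f$.

For the lower bound assume that $E_{2t}(f)>0$. By the alternation theorem, $f-p$ takes the values $\pm E_{2t}(f)$ alternately at $2t+2$ points $x_{0}<...<x_{k}$ of $[a,b]$. The numbers $1/\Pi_{j}$ alternate in sign and satisfy \eqref{divided}. We can therefore scale them to weights with
\begin{equation}
\sum_{j} w_{j} = 0, \phantom{111} \sum_{j} |w_{j}| = 2, \phantom{111} \sum_{j} w_{j} f(x_{j}) = 2E_{2t}(f)
\label{weights_sym}
\end{equation}
Let $A(\bv{m})$ be defined as in \eqref{ensemble} with $\rho=1$, appending the eigenvalue $a$ if $n$ is odd. Then $A(\bv{m}) \in K_{a,b}$, and $\tr f(A(\bv{m}))$ equals $2\sum_{j}m_{j}f(x_{j})$ plus a constant.

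As in the proof of Theorem \ref{thm_bias}, Lemma \ref{lem_hermitian} shows that for positive $\bv{c}$ the laws of $A(\bv{c}-\bv{e}_{j})$, added with weights $w_{j}$, form a $t$-null measure. Let $h(\bv{m})$ be the mean of $\hat{F}-\tr f$ at $A(\bv{m})$. By Lemma \ref{lem_null} it satisfies \eqref{exchange} with $\gamma=E_{2t}(f)$, and Lemma \ref{lem_transport} completes the proof.
\end{proof}

For $a>0$ let $\kappa=b/a$ and $q=(\sqrt{\kappa}-1)/(\sqrt{\kappa}+1)$. The two cases of most interest are
\begin{eqnarray}
E_{2t}(1/x) &=& \frac{b-a}{2ab} \, q^{2t} \label{E_inverse} \\
\frac{q^{2t+1}}{2t+1} \;\; \le \;\; E_{2t}(\ln x) &\le& \frac{2q^{2t+1}}{(2t+1)(1-q)} \label{E_log}
\end{eqnarray}
The first is Chebyshev's formula, see \cite{Achieser1956}. The second follows as in Corollary \ref{cor_flow}, because $x=\frac{a+b}{2}+\frac{b-a}{2}\cos\theta$ is a constant multiple of $|1+qe^{\ii\theta}|^{2}$.

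\begin{Corollary}
\label{cor_vector}
Let $\bv{g}$ be a fixed unit vector. Then, the least worst-case Euclidean bias of an admissible $t$-product estimator of the vector $f(A)\bv{g}$ on $K_{a,b}$ lies between $\frac{\nu(n,t)}{n}E_{2t}(f)$ and $E_{2t}(f)$. In particular, for $a>0$ and $t\ln n=o(n)$ the least bias for $A^{-1}\bv{g}$ is
\begin{equation}
(1-o(1)) \, \frac{b-a}{2ab} \left( \frac{\sqrt{\kappa}-1}{\sqrt{\kappa}+1} \right)^{2t}
\end{equation}
\end{Corollary}

\begin{proof}
The estimator $\hat{P}\bv{g}$ gives the upper bound. For the lower bound draw an orthogonal matrix $Q$ such that $Q\bv{g}$ is a uniformly random coordinate vector. Run the given estimator on $Q^{T}AQ$ and multiply its output by $n\bv{g}^{T}$. This estimates $\tr f(A)$ with $t$ products and at most $n$ times the bias, so Theorem \ref{thm_bias_sym} applies.
\end{proof}

Notice that $t$ products in the Krylov space of $\bv{g}$ reach only degree $t$. Therefore, the optimal exponent is twice that of a Chebyshev iteration started at $\bv{g}$, although the variance of $\hat{P}\bv{g}$ grows with $n$.

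The same construction also bounds the error of a single run. A bound of the same order can be expected from the method of \cite{Chewi2024}, while here we obtain the exact number of products.

\begin{Corollary}
\label{cor_query}
Let $f$, $t$ and $\epsilon>0$ be fixed and let $n \to \infty$. If $E_{2t}(f)<\epsilon$, then $t$ products suffice to estimate $\tr f(A)$ within $\epsilon n$ with probability $1-o(1)$, uniformly on $K_{a,b}$. If $E_{2t}(f)>\epsilon$, then the worst-case success probability of every $t$-product estimator is at most $\frac{1}{2}+o(1)$.
\end{Corollary}

\begin{proof}
The variance of $\bv{z}^{T}p(A)\bv{z}$ is at most $2||p(A)||_{F}^{2}=O(n)$, which gives the first claim.

For the second claim use the weights \eqref{weights_sym} and let $\tau=\frac{1}{2}\sum_{j}|w_{j}|f(x_{j})$. Let $h(\bv{m})$ be the probability that the output at $A(\bv{m})$ exceeds $\tau n$. The indicator of this event is an admissible estimator, so \eqref{exchange} holds with $\gamma=0$ and $B=1$. With the choice \eqref{choice_d}, inequality \eqref{telescope} gives $|\E h(\bv{m}_{M})-\E h(\bv{m}_{0})| \le 1/n$.

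For this choice $M=n/2-o(n)$ and $d_{j}=M|w_{j}|+o(n)$. The vectors $\bv{m}_{0}$ and $\bv{m}_{M}$ are nonnegative with probability $1-o(1)$, and by the law of large numbers $2\bv{m}_{0}/n \to \bv{w}^{+}$ and $2\bv{m}_{M}/n \to \bv{w}^{-}$ in probability. Hence $\frac{1}{n}\tr f$ tends to $\tau+E_{2t}(f)$ at $A(\bv{m}_{0})$ and to $\tau-E_{2t}(f)$ at $A(\bv{m}_{M})$. A worst-case success probability $\alpha$ then implies $\E h(\bv{m}_{0}) \ge \alpha-o(1)$ and $\E h(\bv{m}_{M}) \le 1-\alpha+o(1)$, so that $\alpha \le \frac{1}{2}+o(1)$.
\end{proof}

\subsection{Random Number of Products (Russian Roulette)}

Let us now allow the estimator to decide from its seed and its answers when to stop, and let $T<\infty$ be the number of products that it makes. Since $\tr f(A)$ is of order $n$, it is natural to compare the second moment with $n^{2}$.

\begin{Corollary}
\label{cor_roulette}
Let $\hat{F}$ be unbiased for $\tr f(A)$ with $\E\hat{F}^{2} \le Cn^{2}$ on $K_{a,b}$. Then, for every $t$,
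\begin{equation}
\sup_{A \in K_{a,b}} \Pb(T>t) \ge \frac{1}{C} \left( \frac{\nu(n,t)}{n} \right)^{2} E_{2t}(f)^{2}
\label{tail}
\end{equation}
Moreover, let $a>0$ and let $f$ be $\ln x$ or $1/x$. Then unbiased estimators with $\E\hat{F}^{2}=O(n^{2})$ and $\Pb(T>t)=O(\xi^{t})$, uniformly in $n$ and $A$, exist if $q^{4}<\xi<1$ and do not exist if $0<\xi<q^{4}$.
\end{Corollary}

\begin{proof}
Let us stop after $t$ products and return zero if the estimator has not finished. This is an admissible $t$-product estimator. By the Cauchy--Schwarz inequality its bias at $A$ is at most $n\sqrt{C\,\Pb(T>t)}$, and Theorem \ref{thm_bias_sym} gives \eqref{tail}. Letting $n \to \infty$ for each $t$ and using \eqref{E_inverse} and \eqref{E_log}, we rule out $\xi<q^{4}$.

For $\xi>q^{4}$ we use the usual random truncation \cite{Beatson2019,Han2018}. Taking differences of best approximations, write $f=\sum_{s \ge 1}r_{s}$, where $r_{s}$ has degree at most $2s$ and uniform norm $O(q^{2s})$. Draw $T \ge 1$ with $\Pb(T \ge s)=\xi^{s-1}$, independently of $\bv{z}$, and return
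\begin{equation}
\hat{F} = \sum_{s=1}^{T} \xi^{1-s} \, \bv{z}^{T} r_{s}(A) \bv{z}
\end{equation}
By \eqref{doubling} this takes $T$ products, and it is unbiased by absolute convergence. By Minkowski's inequality, $(\E\hat{F}^{2})^{1/2}$ is at most a constant times $n\sum_{s}q^{2s}\xi^{-s/2}$, which is $O(n)$.
\end{proof}

Notice that \eqref{tail} also holds for Jacobians, with $K_{\rho}$ and $E^{\circ}_{t}$ in place of $K_{a,b}$ and $E_{2t}(f)$, by the same argument and Theorem \ref{thm_bias}.

\section{Conclusion}

In this paper we have turned the rank-$t$ form of the recurrent weight gradient into a linear constraint on the mean of every algorithm that makes $t$ matrix-vector products. We have shown that this constraint characterizes the functions that can be estimated with vanishing bias. Therefore, an unbiased estimator of the log-determinant must be prepared to make $n$ products, or $n/2$ in the symmetric case. Also, we have shown that the best polynomial with random probing has asymptotically the least possible bias, and that random truncation has the optimal tail exponent.

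Our bounds determine the leading constant of the bias when $t\ln n=o(n)$, and its size within a factor $4t+2$ when $n \ge 4t+2$. We have not determined the constant when $t$ is proportional to $n$, nor the least variance at a given bias and cost. These remain for future work.

\end{document}
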